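# Quantum combs for reversing unknown unitary operations without pure ancilla qubits

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unknown unitary can be reversed deterministically and exactly by a quantum comb that calls it finitely many times. The known universal combs start from pure ancilla qubits, and Mo *et al.* reduced their number from six to three for qubit unitaries. We determine how far this reduction can go for combs with unitary teeth. With four calls it can go no further: the ancilla dimension must be at least six times the rank of the initial ancilla state, and this bound is attained. With more calls the number of pure qubits drops to zero. We reverse every qubit unitary exactly with 40 calls and five ancilla qubits in an arbitrary state, including the maximally mixed one. In dimension $d$ we do the same with $O(d^4)$ calls and $O(d^2\log d)$ ancilla qubits. The ancilla is not restored, but it can be reused without a reset. We also prove that any such protocol needs at least $d^2+2$ calls, which exceeds the optimum with pure ancillas in every dimension.

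## I. Introduction

A quantum comb is a circuit with open slots, which turns the processes placed in those slots into a new process [1]. A basic task for a comb is unitary inversion: given a device that applies an unknown $d$-dimensional unitary $U$, implement $U^\dagger$.

Yoshida, Soeda and Murao solved this task deterministically and exactly for qubits with four calls [2]. By training parameterized combs, Mo *et al.* found a 4-call circuit with three ancilla qubits in place of six, and a 5-call circuit that also resets them [3]. The latter led to a protocol with $O(d^2)$ calls in every dimension [4], matching the order of the lower bound $d^2$ [5]. The optimal number of calls is now known to be $4$ for $d=2$ and $d^2+1$ for $d\ge3$ [6, 7].

All these circuits start from pure ancillas, and their exactness rests on perfect preparation. An ancilla at nonzero temperature has a state of full rank. Protocols without ancillas avoid the problem, but they are approximate [8, 9] or assume a structured Hamiltonian [10].

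For known gates, pure workspace can often be replaced by workspace in an arbitrary state [11, 12]. These methods cancel the unknown initial content by running a subroutine forwards and backwards. Here the backward run is the very operation we want to build. It is therefore not evident that inversion is possible without pure qubits.

We show that it is possible, exactly and with polynomially many calls. Two constructions are involved. The first splits the ancilla space into sectors and inverts $U$ in one sector at a time. It borrows other sectors as workspace while shielding the input stored in them. The second obtains $d$ simultaneous uses of the complex conjugate $\overline U$ from $O(d^2)$ calls, using an almost maximally mixed bath.

We also prove that the extra calls cannot be avoided altogether. In particular, the three pure qubits of Ref. [3] are necessary at four calls, however many mixed qubits are added. Table I compares the protocols.

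**Table I.** Deterministic and exact inversion of an arbitrary unitary.

| Protocol | Dimension | Calls | Pure ancilla qubits | Ancilla in an arbitrary state |
|---|---|---|---|---|
| Ref. [3] | 2 | 4 | 3 (optimal by Theorem 1) | none |
| Theorem 4 | 2 | 40 | **0** | 5 qubits |
| Ref. [4] | $d$ | $\sim\pi d^2/2$ | $O(d\log d)$ | none |
| Ref. [6] | $d\ge3$ | $d^2+1$ | $\Theta(d^2)$ | none |
| Theorem 5 | $d$ | $O(d^4)$ | **0** | one qudit, $O(d^2\log d)$ qubits |

## II. Results

### A. Combs with mixed ancillas

Let $S=\mathbb C^d$, $d\ge2$, be the main system and $A=\mathbb C^D$ the ancilla system. As in the circuits of Ref. [3], an $m$-call comb has fixed unitary teeth $V_0,\dots,V_m$ on $S\otimes A$ and implements

$$
\mathfrak C(U)=V_m(U\otimes I)V_{m-1}\cdots V_1(U\otimes I)V_0 .
$$

It contains no measurements or resets, since these would supply pure qubits. Calls and teeth are noiseless, and we do not count the gates inside a tooth. A call can be routed to any qudit of the ancilla by swaps. Global phases do not affect channels, so we take $U\in\mathrm{SU}(d)$.

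The comb *inverts with ancilla state $\omega$* if

$$
\operatorname{Tr}_A\big[\mathfrak C(U)(\rho\otimes\omega)\mathfrak C(U)^\dagger\big]=U^\dagger\rho\,U
$$

for all $\rho$ and $U$. A unitary channel has Kraus rank one, so this is equivalent to

$$
\mathfrak C(U)(\psi\otimes\eta)=U^\dagger\psi\otimes G(U)\eta
\qquad(\psi\in S,\ \eta\in\operatorname{supp}\omega) \tag{1}
$$

for some isometries $G(U):\operatorname{supp}\omega\to A$.

We call the comb *preparation-free* if it inverts with some $\omega$ of full rank. By Eq. (1), this means that

$$
\mathfrak C(U)=U^\dagger\otimes G(U) \tag{2}
$$

with $G(U)$ unitary. Such a comb works for every ancilla state, even one entangled with the input. It can therefore be run repeatedly on the same ancilla.

An intermediate notion will be useful. A nonzero subspace $E\subseteq A$ is a *working subspace* if Eq. (1) holds for all $\eta\in E$ and $G(U)E=E$ for all $U$. A comb that returns a pure ancilla to its initial state has a one-dimensional working subspace.

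### B. Qubit-unitary inversion

#### 1. Four calls need three pure qubits

The training in Ref. [3] reached fidelity $0.96$ with four calls and two ancilla qubits. Our first result shows that no choice of teeth makes this value one.

**Theorem 1 (4-call ancilla bound).** *If a 4-call comb inverts every qubit unitary with a $D$-dimensional ancilla in the state $\omega$, then*

$$
D\ge 6\operatorname{rank}\omega .
$$

*Equality is attained with $D=6$ and $\omega$ pure. In particular, if the ancilla consists of pure qubits and any further system in a full-rank state, at least three pure qubits are needed.*

*Sketch of Proof.* Differentiating Eq. (1), as in Ref. [5], shows that the Kraus operators after the second and third calls are traceless. We show that this determines the state after the second call. It must be

$$
\frac12\sum_{k=1}^3\sigma_k\psi\otimes|k\rangle+\frac1{\sqrt{12}}\sum_{k=1}^3U\sigma_kU^\dagger\psi\otimes|k+3\rangle , \tag{3}
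$$

where $\sigma_k$ are the Pauli matrices and $|1\rangle,\dots,|6\rangle$ are orthonormal vectors independent of $U$ and $\psi$. Orthogonal initial ancilla vectors give orthogonal sets of six. The full proof is in Supplementary Note 2.

The circuit of Ref. [3] contains a gate with amplitudes $1/\sqrt3$. Equation (3) shows that this feature cannot be removed.

**Corollary 2.** *No 4-call comb with Clifford+$T$ teeth and ancilla qubits initialized to $|0\rangle$ inverts every qubit unitary exactly.*

#### 2. A protocol with no pure qubit

The next lemma holds in every dimension. It removes all purity at a cost set by the relative dimension of a working subspace.

**Lemma 3 (Sector-by-sector inversion).** *Suppose an $m$-call comb with ancilla dimension $D$ has a working subspace of dimension $e$. Then for every $N\ge2D$ there is a preparation-free comb with ancilla $\mathbb C^d\otimes\mathbb C^N$ and at most $m\lceil N/e\rceil+1$ calls.*

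*Sketch of Proof.* The new ancilla consists of a dummy qudit and $N$ levels. Choose $e$ levels to represent the working subspace and $D-e$ to represent its complement. Run the given comb on the input in the first set of levels, and on the dummy in the second.

The input receives $U^\dagger$ in the first set. The second set is scrambled in a way that depends on $U$, but the input there is untouched. The scrambling does no harm if all of those levels have already been treated, or if none has. Such a choice always exists. The full proof is in Supplementary Note 2.

We apply this construction to a 5-call comb with $D=6$ and $e=1$, treating two levels at a time.

**Theorem 4 (5-ancilla 40-call preparation-free protocol).** *There is a comb with five ancilla qubits and 40 calls such that $\mathfrak C(U)=U^\dagger\otimes G(U)$ for all $U\in\mathrm{SU}(2)$.*

### C. Unitary inversion in arbitrary dimension

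#### 1. A protocol with polynomially many calls

The circuits of Refs. [4, 6] have ancilla dimension at least exponential in $d$, so applying Lemma 3 to them costs exponentially many calls. In Ref. [4] the large ancilla comes from implementing $\overline U$ on an antisymmetric subspace [13]. We replace that step.

**Theorem 5 (Preparation-free protocol).** *For every $d\ge2$ there is a comb with $O(d^4)$ calls, whose ancilla is one qudit and $O(d^2\log d)$ qubits, such that $\mathfrak C(U)=U^\dagger\otimes G(U)$ for all $U\in\mathrm{SU}(d)$.*

*Sketch of Proof.* Given both $U$ and $\overline U$, inversion takes $O(d)$ steps and an ancilla of dimension below $2d^2$. We run $d$ copies of this circuit side by side and place the input in the first copy whose ancilla is in the correct initial state. Such a copy exists on a fraction $\Omega(1/d)$ of the ancilla space.

The copies need $\overline U^{\otimes d}$. For $n=200d^2$, we find an invariant subspace $B$ containing at least half the dimension of $(\mathbb C^d)^{\otimes n}$, such that

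$$
\overline U^{\otimes d}\otimes U^{\otimes d}\otimes U^{\otimes n}|_B
$$

is a subrepresentation of $8d^{2d}$ copies of $U^{\otimes n}$. Thus $n$ calls supply all $d$ conjugates while enlarging the space by only a constant factor.

The result is a comb with $O(d^3)$ calls and a working subspace of relative dimension $\Omega(1/d)$. Lemma 3 finishes the construction. The full proof is in Supplementary Note 3.

#### 2. Limits of preparation-free protocols

**Theorem 6.** *Let $d\ge2$.*

1. *Every preparation-free comb makes at least $d^2+2$ calls.*
2. *If the ancilla is maximally mixed and all calls are made in parallel, the Haar-averaged entanglement fidelity with $U^\dagger$ is at most $2/d^2$, for any number of calls.*
3. *No preparation-free comb restores its ancilla. That is, $G(U)$ in Eq. (2) cannot be a multiple of the identity for every $U$.*

The proof is in Supplementary Note 4. By part 1, no circuit with the optimal number of calls [6, 7] stays exact when its ancilla has full rank. Part 2 contrasts with pure ancillas, where parallel tomography brings the fidelity arbitrarily close to one. Part 3 shows that the factor $G(U)$ in Theorems 4 and 5 is unavoidable.

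## III. Discussion

For combs with unitary teeth, the number of pure qubits needed to reverse a qubit unitary is three at four calls and zero at 40 calls. In every dimension, purity saves calls, but only by a polynomial factor. The protocols of Theorems 4 and 5 are unaffected by any error in ancilla preparation. They do not protect against noise in the calls or teeth, and we give no efficient gate decomposition for large $d$.

We have not determined the optimal number of calls without purity. It lies between 6 and 40 for qubits, and between $d^2+2$ and $O(d^4)$ in general. Whether $O(d^2)$ calls suffice remains open.

---

# Supplementary Information

## Supplementary Note 1: Two known tools

Both tools come from earlier work. We prove them in the forms needed below.

**The elementary circuit.—** The following is the amplitude amplification of Refs. [2–4], arranged to keep the ancilla dimension small.

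**Lemma S1.** *Let $\Delta=\arcsin(1/d)$ and $q=\lceil\pi/(2\Delta)\rceil\le2d$. There is a circuit $Z(U)$ with ancilla dimension $D_0=2(d^2-1)$, making $q$ calls of $\overline U$ and $q-1$ calls of $U$, such that*

$$
Z(U)(\psi\otimes|0\rangle)=U^\dagger\psi\otimes|0\rangle .
$$

*For $d=2$ this is a 5-call comb with ancilla dimension 6. There is also a 4-call comb that inverts every qubit unitary with a pure ancilla of dimension 6.*

*Proof.* Let $P,Q$ range over the $d^2$ Weyl operators. They satisfy $\operatorname{Tr}P^\dagger Q=d\,\delta_{PQ}$ and $\sum_QQ^\dagger MQ=d\operatorname{Tr}(M)I$. In $\mathbb C^{D_0}$ choose three systems of vectors, each orthonormal:

$$
\{|P\rangle\}_P,\qquad \{|x,y\rangle\}_{x,y=1}^d,\qquad \{|P;0\rangle,|P;1\rangle\}_{P\ne I}.
$$

Set $|0\rangle=|I\rangle$. Each tooth below is given as an isometry on a subspace and is extended to a unitary. With $s=(d^2-1)^{-1/2}$, define

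$$
\begin{aligned}
a&=U^\dagger\psi\otimes|I\rangle, & b&=s\sum_{P\ne I}U^\dagger P\psi\otimes|P\rangle,\\
a'&=s\sum_{P\ne I}UPU^\dagger\psi\otimes|P\rangle,\qquad & b'&=\psi\otimes|I\rangle .
\end{aligned}
$$

Step $\mathsf R$ starts with the tooth

$$
\chi\otimes|I\rangle\mapsto s\sum_{P\ne I}P\chi\otimes|P;0\rangle,\qquad
\chi\otimes|P\rangle\mapsto\chi\otimes|P;1\rangle\quad(P\ne I).
$$

It then calls $U$ and applies the tooth

$$
\chi\otimes|P;0\rangle\mapsto\chi\otimes|P\rangle,\qquad
s\sum_{P\ne I}P\chi\otimes|P;1\rangle\mapsto\chi\otimes|I\rangle .
$$

Thus $\mathsf Ra=a'$ and $\mathsf Rb=b'$.

Step $\mathsf T$ calls $\overline U$ between the teeth

$$
|y\rangle\otimes|Q\rangle\mapsto\frac1{\sqrt d}\sum_{i,x}(Q^\dagger)_{xi}|i\rangle\otimes|x,y\rangle,
\qquad
|j\rangle\otimes|x,y\rangle\mapsto\frac1{\sqrt d}\sum_PP_{jy}|x\rangle\otimes|P\rangle .
$$

Since $\overline U_{ji}=(U^\dagger)_{ij}$, we have

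$$
\mathsf T(\chi\otimes|Q\rangle)=\frac1d\sum_PQ^\dagger U^\dagger P\chi\otimes|P\rangle .
$$

Hence $\mathsf Tb'=\sin\Delta\,a+\cos\Delta\,b$, and

$$
\mathsf T(\sin\Delta\,b'+\cos\Delta\,a')=\frac1{d^2}\sum_{P,Q}Q^\dagger(U^\dagger PU)Q\,U^\dagger\psi\otimes|P\rangle=a .
$$

It follows that $\mathsf Ta'=\cos\Delta\,a-\sin\Delta\,b$. So $\mathsf{TR}$ increases the angle of $\sin\theta\,a+\cos\theta\,b$ by $\Delta$.

Start from $b'$ and apply $\mathsf T$, reaching $\theta=\Delta$. Multiply the $|I\rangle$ component by $e^{i\phi}$ and apply $\mathsf{TR}$. The coefficient of $a$ becomes $(1+e^{i\phi})\sin\Delta\cos\Delta$. Choose $\phi$ so that its modulus is $\sin\theta_2$, where $\theta_2=\pi/2-(q-2)\Delta\in(\Delta,2\Delta]$. Remove the known phases of the two coefficients. After $q-2$ further applications of $\mathsf{TR}$, the state is $a$.

For $d=2$ we have $\overline U=\sigma_2U\sigma_2$, $q=3$ and $\phi=0$, giving five calls. After the first four steps $\mathsf T,\mathsf R,\mathsf T,\mathsf R$, the state is $\frac12\sum_PUPU^\dagger\psi\otimes|P\rangle$. The tooth

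$$
|x\rangle\otimes|P\rangle\mapsto2^{-1/2}\sum_{i,y}\overline{P_{iy}}\,|y\rangle\otimes|x,i\rangle
$$

turns it into $U^\dagger\psi\otimes2^{-1/2}\sum_{x,i}U_{xi}|x,i\rangle$. This is the 4-call comb. ∎

**The trace identity.—** Fix a unit vector $\eta$ for which Eq. (1) holds. Write the isometry from the input to the state just after call $t$ as

$$
W_t(U)=(U\otimes I)V_{t-1}\cdots(U\otimes I)V_0(I\otimes|\eta\rangle)=\sum_aK_{t,a}(U)\otimes|a\rangle ,
$$

and set $x_t(U)=\sum_a|\operatorname{Tr}K_{t,a}(U)|^2$. We write $\mathbb E$ for the Haar average. The next lemma is the differentiation argument of Ref. [5]. Related identities appear in Refs. [6, 7].

**Lemma S2.** *For every $U$, $\ \sum_{t=1}^mx_t(U)=m+1-d^2$. Moreover $\mathbb E\,x_1=1$.*

*Proof.* Let $H$ be traceless and Hermitian, and let $W(U)=V_mW_m(U)=U^\dagger\otimes|G(U)\eta\rangle$. Computing $-iW(U)^\dagger\frac{d}{d\tau}W(e^{i\tau H}U)$ at $\tau=0$ from both expressions gives

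$$
\sum_tW_t^\dagger(H\otimes I)W_t=-H+\alpha I \tag{S1}
$$

for a scalar $\alpha$ depending on $H$ and $U$.

Let $\{H_k\}$ be an orthonormal basis of the traceless Hermitian matrices. Since $\sum_kH_kMH_k=\operatorname{Tr}(M)I-M/d$,

$$
\sum_k\operatorname{Tr}\big[H_kW_t^\dagger(H_k\otimes I)W_t\big]=x_t-1. \tag{S2}
$$

Put $H=H_k$ in Eq. (S1), take the trace against $H_k$, and sum over $k$. This gives $\sum_t(x_t-1)=1-d^2$.

Finally, $K_{1,a}=UM_a$ for constant matrices with $\sum_aM_a^\dagger M_a=I$. The identity $\mathbb E|\operatorname{Tr}UM|^2=\operatorname{Tr}(M^\dagger M)/d$ gives $\mathbb E\,x_1=1$. ∎

## Supplementary Note 2: Qubit-unitary inversion

**Detailed proof for Theorem 1.—** Attainability is part of Lemma S1. For the bound, fix a unit vector $\eta\in\operatorname{supp}\omega$. Lemma S2 gives $x_1+x_2+x_3+x_4=1$ and $\mathbb E\,x_1=1$. The functions $x_t$ are continuous and nonnegative, so

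$$
x_1\equiv1,\qquad x_2\equiv x_3\equiv0 .
$$

*Step 1: the first call.* Let $W_0=V_0(I\otimes|\eta\rangle)$ and $\mathcal E(M)=W_0^\dagger(M\otimes I)W_0$. By Eq. (S2),

$$
\sum_k\operatorname{Tr}\big[\sigma_k\mathcal E(U^\dagger\sigma_kU)\big]=0\qquad\text{for all }U.
$$

Rotation matrices span all $3\times3$ matrices, so $\operatorname{Tr}[\sigma_k\mathcal E(\sigma_l)]=0$ for $k,l\in\{1,2,3\}$. As $\mathcal E(I)=I$, every $\mathcal E(M)$ is a multiple of $I$.

On $\mathrm{SU}(2)$ the adjoint agrees with the linear map $\operatorname{adj}M=\operatorname{Tr}(M)I-M$. Hence there is a matrix $R$ with $\operatorname{Tr}R=1$ such that, for $U_1,U_2\in\mathrm{SU}(2)$,

$$
W_1(U_1)^\dagger W_1(U_2^\dagger)=\mathcal E(\operatorname{adj}(U_2U_1))=\operatorname{Tr}(U_1RU_2)\,I=\frac12\sum_{\mu=0}^3\sigma_\mu U_1RU_2\sigma_\mu , \tag{S3}
$$

where $\sigma_0=I$.

*Step 2: the second call.* We have $K_{2,a}(U)=UL_a(U)$ with $L_a$ complex-linear. The quadratic form $\operatorname{Tr}[ML_a(M)]$ vanishes on $\mathrm{SU}(2)$. Real multiples of $\mathrm{SU}(2)$ make up a real form of the $2\times2$ matrices, so the quadratic form vanishes identically.

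Linear maps $L$ with $\operatorname{Tr}[ML(M)]\equiv0$ correspond to antisymmetric bilinear forms on $\mathbb C^4$. They therefore form a space of dimension six. This space contains the six maps $M\mapsto(\operatorname{adj}M)\sigma_k$ and $M\mapsto\sigma_k\operatorname{adj}M$. They are independent because the six functions $\sigma_k$ and $U\sigma_kU^\dagger$ are independent. Thus

$$
W_2(U)=\sum_{k=1}^3\big(\sigma_k\otimes|u_k\rangle+U\sigma_kU^\dagger\otimes|v_k\rangle\big) \tag{S4}
$$

for unique vectors $u_k,v_k\in\mathbb C^D$.

Since $V_1W_1(U)=(U^\dagger\otimes I)W_2(U)$, the left side of Eq. (S3) equals

$$
\sum_{k,l}\Big(\langle u_k|u_l\rangle\,\sigma_kU_1U_2\sigma_l+\langle u_k|v_l\rangle\,\sigma_kU_1\sigma_lU_2+\langle v_k|u_l\rangle\,U_1\sigma_kU_2\sigma_l+\langle v_k|v_l\rangle\,U_1\sigma_k\sigma_lU_2\Big).
$$

Both expressions extend bilinearly to all pairs of $2\times2$ matrices. The 64 maps $(U_1,U_2)\mapsto\sigma_\alpha U_1\sigma_\beta U_2\sigma_\gamma$ form a basis of the matrix-valued bilinear maps, so we may compare coefficients.

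The indices $(\alpha,\beta,\gamma)=(k,l,k)$ with $k,l\ge1$ give $R=I/2$. The remaining indices give

$$
\langle u_k|u_l\rangle=\tfrac14\delta_{kl},\qquad\langle u_k|v_l\rangle=0,\qquad\sum_{k,l}\langle v_k|v_l\rangle\sigma_k\sigma_l=\tfrac14I .
$$

The last equation says that the Gram matrix of the $v_k$ is real symmetric with trace $1/4$. Rotate the Pauli basis so that this matrix is $\operatorname{diag}(q_1,q_2,q_3)$.

*Step 3: the third call.* Write

$$
V_2W_2(U)=F_0+\sum_kF_k\,U\sigma_kU^\dagger,\qquad
F_0=V_2\sum_k\sigma_k\otimes|u_k\rangle,\quad F_k=V_2(I\otimes|v_k\rangle).
$$

The operator norms are $\|F_0\|=\sqrt3/2$ and $\|F_k\|=\sqrt{q_k}$. Expand $F_\mu=\sum_aF_{\mu,a}\otimes|a\rangle$. By cyclicity of the trace, $x_3\equiv0$ reads

$$
\operatorname{Tr}\Big[U\Big(F_{0,a}+\sum_k\sigma_kF_{k,a}\Big)\Big]=0\qquad\text{for all }U,a .
$$

Therefore $F_0=-\sum_k(\sigma_k\otimes I)F_k$, and

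$$
\frac{\sqrt3}2\le\sqrt{q_1}+\sqrt{q_2}+\sqrt{q_3}\le\sqrt{3(q_1+q_2+q_3)}=\frac{\sqrt3}2 .
$$

Equality forces $q_1=q_2=q_3=1/12$. The Gram matrix of the $v_k$ is then $I/12$ in the original Pauli basis too, which proves Eq. (3).

*Step 4: counting dimensions.* The vectors in Eq. (S4) depend linearly on $\eta\in\operatorname{supp}\omega$. Their Gram matrix is $\|\eta\|^2(\frac14I_3\oplus\frac1{12}I_3)$. By polarization, the six vectors belonging to $\eta$ are orthogonal to the six belonging to any $\eta'\perp\eta$ in the support. An orthonormal basis of $\operatorname{supp}\omega$ thus gives $6\operatorname{rank}\omega$ nonzero orthogonal vectors in $\mathbb C^D$. ∎

**Proof of Corollary 2.—** Equation (3) gives

$$
W_2(I)^\dagger W_2(i\sigma_1)=\frac34I+\frac1{12}\sum_k\sigma_k\sigma_1\sigma_k\sigma_1=\frac23I .
$$

For Clifford+$T$ teeth, the entries on the left lie in $\mathbb Z[i,1/\sqrt2]$. Every rational number in this ring has a power of two as its denominator, a contradiction. ∎

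**Detailed proof for Lemma 3.—** Call the dummy qudit $S'$ and the basis vectors of $\mathbb C^N$ *levels*. For a set $T$ of levels, let $\Pi_T$ be the projector onto their span, and define

$$
C_T=U^\dagger\otimes I_{S'}\otimes\Pi_T+I_S\otimes I_{S'}\otimes(I-\Pi_T).
$$

Choose disjoint sets $E,F$ of levels with $|E|=e$ and $|F|=D-e$. Identify their spans with the working subspace and its orthogonal complement. The given comb is unitary and maps $\mathbb C^d\otimes\operatorname{span}E$ onto itself. It therefore has the block form

$$
\big(U^\dagger\otimes G(U)\big)\oplus\Lambda(U),
$$

where $\Lambda(U)$ is a unitary on $\mathbb C^d\otimes\operatorname{span}F$.

A *pass* uses controlled swaps with a dummy register, a standard device for black boxes [14]. It has three steps.

1. Swap $S$ and $S'$ if the level is in $E$.
2. Run the given comb on $S'\otimes\operatorname{span}(E\cup F)$, extending its teeth by the identity on the other levels.
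3. Repeat step 1.

The pass makes $m$ calls and implements $C_E\Gamma$, where $\Gamma$ acts trivially on $S$. On the ancilla, $\Gamma$ is the direct sum of $I_{S'}\otimes G(U)$ on the levels $E$, of $\Lambda(U)$ on the levels $F$, and of $U^m\otimes I$ on the other levels.

Suppose the circuit built so far is $C_T\Gamma'$, with $\Gamma'$ a $U$-dependent unitary on the ancilla alone. Initially this holds with $T=\varnothing$.

If at least $e$ levels lie outside $T$, choose $E$ among them. There are $N-e\ge2(D-e)$ other levels. Among them we can therefore choose $F$ entirely inside $T$ or entirely outside $T$. In both cases $\Gamma$ commutes with $\Pi_T$, and hence with $C_T$. After the pass the circuit is

$$
C_E\Gamma\,C_T\Gamma'=C_{T\cup E}\,\Gamma\Gamma' .
$$

If between $1$ and $e-1$ levels lie outside $T$, choose $T'\subseteq T$ so that exactly $e$ levels lie outside $T\setminus T'$. Make one call, routed to $S$ on the levels in $T'$ and to $S'$ on all others. This implements $C_{T'}^\dagger$ times an ancilla unitary that preserves every level. It replaces $T$ by $T\setminus T'$, and one more pass completes the construction.

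After $\lceil N/e\rceil$ passes and at most one additional call, $T$ contains every level. The circuit then has the form of Eq. (2). ∎

**Proof of Theorem 4.—** Use the comb of Lemma S1 with $m=5$, $D=6$ and $e=1$. Take $N=16$, so that the ancilla $\mathbb C^2\otimes\mathbb C^{16}$ has five qubits. Two passes on disjoint sets of levels can share their five calls, by taking the direct sum of their teeth.

At each stage choose two levels outside $T$. Of the other 14 levels, $t=|T|$ lie in $T$ and $14-t$ do not. Since

$$
\lfloor t/5\rfloor+\lfloor(14-t)/5\rfloor\ge2,
$$

there are two disjoint sets of five levels, each entirely inside or entirely outside $T$. Use them as the sets $F$ of the two passes. The induction above applies unchanged. Eight stages treat all 16 levels with 40 calls. ∎

## Supplementary Note 3: Inversion in arbitrary dimension

**Settings.—** Let $\mathcal H=\mathbb C^d$ carry the defining representation of $\mathrm U(d)$. For a partition $\mu$ with at most $d$ rows, let $\mathcal H_\mu$ be the corresponding irreducible representation, $s_\mu$ its character, and $f^\mu$ the number of standard tableaux of shape $\mu$. We use these standard facts [15].

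- Schur–Weyl duality gives $\mathcal H^{\otimes n}\cong\bigoplus_{|\mu|=n}\mathcal H_\mu^{\oplus f^\mu}$.
- Tensoring $\mathcal H_\mu$ with $\mathcal H$ adds one to an entry of $\mu$, and tensoring with $\overline{\mathcal H}$ subtracts one. Each nonincreasing result occurs once.
- The dimension is $\dim\mathcal H_\mu=\prod_{i<j}(\mu_i-\mu_j+j-i)/(j-i)$.
- The restriction of $\mathcal H_\mu$ to $\mathrm U(d-1)\times\mathrm U(1)$ contains the representation with highest weights $(\mu_1,\dots,\mu_{d-1})$ and $\mu_d$.
- The number $f^\mu$ is $|\mu|!$ divided by the product of the hook lengths. The sum of $f^\nu$ over all one-box extensions $\nu$ of $\mu$, with any number of rows, is $(|\mu|+1)f^\mu$.

**Conjugation with a bath.—** The use of a bath of order $d^2$ qudits was suggested by port-based teleportation [16]. No result of that work is needed.

**Lemma S3.** *Let $n=200d^2$. There is an invariant subspace $B\subseteq\mathcal H^{\otimes n}$ with $\dim B\ge d^n/2$ such that $\overline{\mathcal H}^{\otimes d}\otimes\mathcal H^{\otimes d}\otimes B$ is unitarily equivalent to a subrepresentation of $\mathcal H^{\otimes n}\otimes\mathbb C^{8d^{2d}}$. The action on the last factor is trivial.*

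*Proof.* On partitions of $n$ with at most $d$ rows, consider the probability distribution $p(\mu)=f^\mu\dim\mathcal H_\mu/d^n$. Let $M(\mu)$ be the multiplicity of $\mathcal H_\mu$ in $\overline{\mathcal H}^{\otimes d}\otimes\mathcal H^{\otimes(n+d)}$, and put

$$
r(\mu)=\frac{M(\mu)}{d^{2d}f^\mu}.
$$

Counting dimensions gives $\sum_\mu p(\mu)r(\mu)\le1$. Hence $p(r>4)\le1/4$.

*Step 1: the last row is usually long.* Let $\delta_\mu$ be the dimension of the $\mathrm U(d-1)$ representation $(\mu_1,\dots,\mu_{d-1})$. Then

$$
\frac{\dim\mathcal H_\mu}{\delta_\mu}=\prod_{i<d}\frac{\mu_i-\mu_d+d-i}{d-i}\le\Big(\frac{201\,\mathrm e\,d^2}{(d-1)^2}\Big)^{d-1}\le \mathrm e^{8d}.
$$

Here the numerators sum to at most $201d^2$, and we used the arithmetic–geometric mean inequality and $(d-1)!\ge((d-1)/\mathrm e)^{d-1}$.

For $z=\operatorname{diag}(1,\dots,1,\frac12)$, the restriction rule gives $s_\mu(z)\ge2^{-\mu_d}\delta_\mu$. Also $\sum_\mu f^\mu s_\mu(z)=(d-\frac12)^n$. Therefore

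$$
p(\mu_d<100d)\le \mathrm e^{8d}\,2^{100d}\Big(1-\frac1{2d}\Big)^n\le \mathrm e^{-22d}<\frac14 .
$$

Let $\Omega=\{\lambda:\lambda_d\ge100d,\ r(\lambda)\le4\}$, and let $B$ be the sum of the isotypic components of $\mathcal H^{\otimes n}$ labelled by $\Omega$. Then $\dim B=p(\Omega)d^n\ge d^n/2$.

*Step 2: a formula for the multiplicities.* For a partition $\nu$ with exactly $d$ rows, set

$$
h_j(\nu)=\nu_j+d-j+1,\qquad \varepsilon(\nu)=1-\prod_{j=1}^d\Big(1-\frac1{h_j(\nu)}\Big).
$$

Adding a box in row $d+1$ changes the first-column hook lengths from $h_j-1$ to $h_j$ and leaves the other hook lengths unchanged. That extension has $(|\nu|+1)f^\nu(1-\varepsilon(\nu))$ standard tableaux. The one-box extensions $\nu'$ with $d$ rows consequently satisfy

$$
\sum_{\nu'}f^{\nu'}=(|\nu|+1)f^\nu\varepsilon(\nu). \tag{S5}
$$

Now $M(\mu)=\dim\operatorname{Hom}_{\mathrm U(d)}(\mathcal H_\mu\otimes\mathcal H^{\otimes d},\mathcal H^{\otimes(n+d)})$. This is a sum over all ways to add $d$ boxes successively to $\mu$ within $d$ rows, each contributing $f^\nu$ for its final shape $\nu$. If $\mu_d>0$, applying Eq. (S5) $d$ times gives

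$$
\min_\nu\varepsilon(\nu)^d\le\frac{M(\mu)}{(n+1)\cdots(n+d)f^\mu}\le\max_\nu\varepsilon(\nu)^d, \tag{S6}
$$

where $\nu$ ranges over the $d$-row shapes obtained by adding fewer than $d$ boxes to $\mu$.

*Step 3: nearby shapes have similar ratios.* Let $\mathcal H_\mu$ occur in $\overline{\mathcal H}^{\otimes d}\otimes\mathcal H^{\otimes d}\otimes B$. Then $\mu$ is obtained from some $\lambda\in\Omega$ by $d$ additions and $d$ subtractions. In particular, $\mu$ is a partition of $n$ with $\mu_d\ge99d$.

Every $\nu$ that occurs in Eq. (S6), for $\mu$ or for $\lambda$, satisfies $\sum_j|\nu_j-\lambda_j|\le3d$ and $h_j(\nu)\ge99d$. Hence

$$
|\varepsilon(\nu)-\varepsilon(\lambda)|\le\sum_j\Big|\frac1{h_j(\nu)}-\frac1{h_j(\lambda)}\Big|\le\frac{3d}{(99d)^2}=\frac1{3267d}.
$$

Since $\sum_jh_j(\lambda)\le201d^2$, we have $\sum_j1/h_j(\lambda)\ge1/201$. This gives $\varepsilon(\lambda)\ge1-\mathrm e^{-1/201}\ge1/202$, and so $|\varepsilon(\nu)/\varepsilon(\lambda)-1|\le1/(16d)$. Equation (S6) now yields

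$$
r(\mu)\le r(\lambda)\Big(\frac{16d+1}{16d-1}\Big)^d\le8 .
$$

The multiplicity of $\mathcal H_\mu$ in $\overline{\mathcal H}^{\otimes d}\otimes\mathcal H^{\otimes d}\otimes B$ is thus at most $M(\mu)\le8d^{2d}f^\mu$. The last number is its multiplicity in $\mathcal H^{\otimes n}\otimes\mathbb C^{8d^{2d}}$. ∎

**Detailed proof for Theorem 5.—** We first build a comb with a large working subspace. Its ancilla consists of qudits $S_1,\dots,S_d$, registers $A_1,\dots,A_d$ of dimension $D_0=2(d^2-1)$, and a bath $\mathcal H^{\otimes d}\otimes\mathcal H^{\otimes n}\otimes\mathbb C^8$. The subspace

$$
\mathcal B=\mathcal H^{\otimes d}\otimes B\otimes|0\rangle
$$

has relative dimension at least $1/16$ in the bath.

The qudits $S_j$ and the bath have joint dimension $8d^{n+2d}$. The embedding of Lemma S3 therefore extends to a fixed unitary $J$ from their joint space onto $\mathcal H^{\otimes n}\otimes\mathbb C^{8d^{2d}}$. On $S_1\otimes\cdots\otimes S_d\otimes\mathcal B$,

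$$
J^\dagger(U^{\otimes n}\otimes I)J=\overline U^{\otimes d}\otimes\beta(U), \tag{S7}
$$

where $\beta(U)$ is a unitary on $\mathcal B$. The bath stays in $\mathcal B$, so it can be used again.

Run the circuit $Z(U)$ of Lemma S1 on all pairs $S_jA_j$ in step, using Eq. (S7) for each layer of conjugate calls. When the bath is in $\mathcal B$, this implements $Z(U)^{\otimes d}\otimes\beta(U)^q$. The number of calls is

$$
m=qn+(q-1)d\le402d^3 .
$$

Before and after this circuit, apply the following controlled swap. In a product basis state of $A_1\cdots A_d$, exchange $S$ with $S_j$ for the least $j$ such that $A_j$ is in $|0\rangle$. Do nothing if there is no such $j$.

By Lemma S1 and unitarity, $Z(U)$ commutes with $I\otimes|0\rangle\langle0|$. The set of registers in $|0\rangle$ is therefore conserved, and both swaps select the same $j$. On each sector where this set is nonempty, and with the bath in $\mathcal B$, the comb applies $U^\dagger$ to $S$ and a unitary to that ancilla sector.

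Let $A_*$ be the span of the basis strings with at least one zero. We have shown that

$$
E=S_1\otimes\cdots\otimes S_d\otimes A_*\otimes\mathcal B
$$

is a working subspace. Its relative dimension satisfies

$$
\frac eD\ge\frac1{16}\Big[1-\Big(1-\frac1{D_0}\Big)^d\Big]\ge\frac1{16}\cdot\frac d{D_0+d}\ge\frac1{48d}.
$$

Apply Lemma 3 with $N$ the power of two in $[2D,4D)$. The resulting preparation-free comb makes at most $402d^3\cdot192d+1=O(d^4)$ calls. Its ancilla is one qudit and $\log_2N=O(d^2\log d)$ qubits. ∎

## Supplementary Note 4: Limits of preparation-free protocols

**A rank bound.—** For an operator $V=\sum_{j,k}|j\rangle\langle k|\otimes V_{jk}$ on $\mathbb C^d\otimes\mathbb C^D$ and a $d\times d$ matrix $X$, write $V[X]=\sum_{j,k}X_{jk}V_{jk}$. The next lemma is a form of the known comparison between commutative and noncommutative rank [17]. We include its proof.

**Lemma S4.** *If $V$ is invertible, then $\operatorname{rank}V[X]>D/2$ for generic $X$.*

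*Proof.* We use induction on $D$. Let $r$ be the maximal rank, which is also the generic rank. Change bases in the domain and codomain so that $V[X_0]=I_r\oplus0$ for some $X_0$.

For any $X$, all minors of size $r+1$ of $V[X_0+\tau X]$ vanish. Their terms linear in $\tau$ show that the lower right $(D-r)\times(D-r)$ block of $V[X]$ is zero. Thus $V$ maps $\mathbb C^d\otimes\mathbb C^{D-r}$ injectively into $\mathbb C^d\otimes\mathbb C^r$. Hence $r\ge D/2$, which settles all odd $D$.

Suppose $r=D/2$. Then $V$ has four square blocks, and the lower right one is zero. Its two off-diagonal blocks must be invertible. By induction, both off-diagonal blocks of $V[X]$ have generic rank greater than $D/4$. The rank of $V[X]$ is at least the sum of these ranks, contradicting $r=D/2$. ∎

**Detailed proof for Theorem 6.—**

*Part 1.* Let $\widehat W_t(U)$ be the unitary implemented on $S\otimes A$ up to and including call $t$. Average Lemma S2 over $U$ and over an orthonormal basis of vectors $\eta$. This gives

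$$
\sum_{t=1}^my_t=m+1-d^2,\qquad y_t=\frac1D\,\mathbb E\big\|\operatorname{Tr}_S\widehat W_t(U)\big\|_2^2,\qquad y_1=1 .
$$

In particular $m\ge d^2\ge4$, so the indices $1,2,m$ are distinct.

By Eq. (2), $\widehat W_m=V_m^\dagger(U^\dagger\otimes G(U))$. The unitary $G(U)$ does not affect the Hilbert–Schmidt norm of the partial trace. Hence $y_m=\|V_m\|_2^2/(dD)=1$.

Suppose $y_2=0$. Then the homogeneous polynomial

$$
\operatorname{Tr}_S\widehat W_2(U)=\sum_{i,j,k,l}U_{ij}U_{kl}\,(V_1)_{jk}(V_0)_{li}
$$

vanishes on $\mathrm{SU}(d)$, hence on $\mathrm U(d)$, and hence identically. Its coefficients give

$$
(V_1)_{jk}(V_0)_{li}+(V_1)_{li}(V_0)_{jk}=0\qquad\text{for all }i,j,k,l.
$$

It follows that $V_1[X]V_0[X]=0$ for every $X$. By Lemma S4, both factors generically have rank greater than $D/2$, a contradiction.

Therefore $m+1-d^2\ge y_1+y_2+y_m>2$, and $m\ge d^2+2$.

*Part 2.* A parallel comb has the form $V_1\pi(U)V_0$, where $\pi(U)=U^{\otimes m}\otimes I$ is a representation on $S\otimes A$. Let $\mathcal N_U$ be its channel for $\omega=I/D$.

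With $H_k$ as in Lemma S2, the matrices $R_{kl}(U)=\operatorname{Tr}(H_kUH_lU^\dagger)$ form the real, irreducible adjoint representation. The entanglement fidelity $F(U)$ with the inverse channel satisfies

$$
d^2F(U)-1=\sum_k\operatorname{Tr}\big[U^\dagger H_kU\,\mathcal N_U(H_k)\big]=\sum_{k,l}R_{kl}(U)\,\big\langle b_l,\pi(U)a_k\pi(U)^\dagger\big\rangle ,
$$

where

$$
a_k=\frac{V_0(H_k\otimes I)V_0^\dagger}{\sqrt D},\qquad b_l=\frac{V_1^\dagger(H_l\otimes I)V_1}{\sqrt D}
$$

have unit Hilbert–Schmidt norm.

Only the adjoint isotypic component of conjugation by $\pi$ contributes to the Haar average. Write the projections of $a_k$ and $b_l$ onto that component as $\sum_j|j\rangle\otimes a_{kj}$ and $\sum_i|i\rangle\otimes b_{li}$, with $R$ acting on the first factor. Schur orthogonality gives $\mathbb E\,R_{kl}R_{ij}=\delta_{ki}\delta_{lj}/(d^2-1)$. By the Cauchy–Schwarz inequality,

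$$
d^2\,\mathbb EF-1=\frac1{d^2-1}\sum_{k,l}\langle b_{lk},a_{kl}\rangle\le1 .
$$

*Part 3.* We use the winding argument that Ref. [9] applies to circuits without ancillas. Restrict $U$ to the subgroup $\mathrm{SU}(2)\cong S^3$ acting on the first two basis vectors.

For $k\ge2$, a continuous map $S^3\to\mathrm U(k)$ has a class in $\pi_3(\mathrm U(k))\cong\mathbb Z$. This class is additive under pointwise products and direct sums. It is zero for constant maps and scalar-valued maps, and it is one for the inclusion of $\mathrm{SU}(2)$.

The map $\mathfrak C(U)$ therefore has class $mD$. If $G(U)$ were always scalar, Eq. (2) would give it class $-D$, which is impossible. ∎
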